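# Recycled Noise and the Price of Normalization in Differentially Private Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Private training must bound the influence of each example, either by clipping its gradient or by normalizing it. Normalizing needs no threshold, but it discards the gradient's length. The protocol of Xiang, Wang, Lin and Wang adds the previous noisy upload to every gradient before normalizing. Their non-convex analysis omits this step and leaves an error floor of $8\nu$, where $\nu^2$ bounds the gradient variance.

We ask how much of the discarded information a public shift can recover. For their protocol, we show that the recycled noise acts as a hidden clipping threshold $r$, and that the true floor is $\Theta(\nu^2/r)$ when $r\gg\nu$. Averaging over independent random shifts can remove the bias entirely if and only if the dimension $d$ is at most three. With public signs it can be removed in every dimension, and for odd $d\ge3$ the least possible noise amplification is exactly $d(d-2)/(d-1)$.

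Our main result is the minimax risk of private convex learning from shifted, normalized gradients. Where clipping attains risk $\Theta(\alpha)$, the best full-batch normalizing protocol attains $\Theta(\alpha\min\{d,\log(e/\alpha)\})$.

## 1 Introduction

A worker in private federated learning averages its per-example gradients, adds Gaussian noise and uploads the result. The noise hides an example only if that example's contribution is bounded. DP-SGD [2] obtains the bound by clipping. Xiang et al. [1] scale every gradient to unit length instead, both to simplify tuning and to support their Byzantine defense.

Unit vectors do not determine the mean gradient. The pairs $\{e,-e/2\}$ and $\{e/2,-e\}$ have opposite means and identical normalizations. Accordingly, Theorem 1 of [1] contains a term $8\nu$ that no amount of data removes.

That theorem concerns a simplified algorithm. In Algorithm 1 of [1], momentum is applied *inside* the normalization, and the momentum buffer is overwritten by the *noisy* upload. The protocol also makes the noise dominate each upload. Every gradient is therefore displaced by a public, nearly Gaussian vector before its length is discarded. The direction of a displaced gradient depends on the original length, so the lost information may return.

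**Contributions:** We determine how much of it returns, and at what cost.

**1) The protocol as written.** Under the assumptions of [1, Theorem 1], with dominant noise and $r\gg\nu$, the floor is $\Theta(\nu^2/r)$. Here $r=\frac{\beta}{1-\beta}\frac{\sigma\sqrt d}{b}$ for momentum $\beta$, noise multiplier $\sigma$ and batch size $b$. Tuning $\beta$ makes the unchanged algorithm consistent (Theorem 1).

**2) The best random shifts.** We find the optimal trade-off between bias and noise, with and without public signs (Theorems 2 and 3, Corollary 1).

**3) The price of normalization.** Shifts reduce the convex excess risk from a constant to within a factor $\min\{d,\log(e/\alpha)\}$ of the private optimum $\alpha$. No adaptive choice of shifts and no post-processing improves this factor (Theorem 4).

## 2 Background and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $n(x)=x/|x|$ and $n(0)=0$. The letters $c,C$ denote positive absolute constants.

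### 2.1 Differential Privacy

We use $\rho$-zero-concentrated differential privacy ($\rho$-zCDP) [4], with datasets adjacent if one record is replaced. An average of $m$ vectors of norm at most one has sensitivity $2/m$. Releasing adaptively chosen averages of this kind with noises $\mathcal N(0,\tau_t^2I)$ is $\rho$-zCDP when

$$\sum_t\tau_t^{-2}\le \frac d{\alpha^2},\qquad \alpha:=\frac{\sqrt{2d/\rho}}{m}.\tag{1}$$

For convex 1-Lipschitz losses on the unit ball and $\alpha\le1$, the optimal private excess empirical risk has order $\alpha$ [3, 4]. Noisy gradient descent with clipping threshold one attains it.

### 2.2 Normalization with Recycled Noise

For one honest worker, Algorithm 1 of [1] starts from $u_0=0$ and iterates

$$u_t=\frac1b\Big(\sum_{j=1}^b n\big((1-\beta)g_{t,j}+\beta u_{t-1}\big)+\mathcal N(0,\sigma^2I)\Big),\qquad w_t=w_{t-1}-\eta u_t.\tag{2}$$

Put $s=\sigma\sqrt d/b$ and $r=\beta s/(1-\beta)$. The design in [1] takes $s\gg1$.

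**Assumption 1** (as in [1, Theorem 1]). The objective $F$ is nonnegative and has an $L$-Lipschitz gradient. Given the past, each $g_{t,j}$ has mean $G_t:=\nabla F(w_{t-1})$ and satisfies $\mathbb E|g_{t,j}-G_t|^2\le\nu^2$.

## 3 Problems and Existing Solutions

### 3.1 Problem Setting

**Normalizing protocols:** A dataset consists of differentiable convex losses $f_1,\dots,f_m$ on the unit ball, with $|\nabla f_i|\le1$ and average $F$. In round $t$ the protocol chooses a model $w_t$ and a shift $u_t$, using all earlier responses and its own randomness. It receives

$$\frac1m\sum_i n\big(\nabla f_i(w_t)+u_t\big)+\mathcal N(0,\tau_t^2I).\tag{3}$$

The number of rounds is unrestricted, subject to (1). The output $\hat w$ is any point of the unit ball computed from the responses. Let $\mathcal R(d,m,\rho)$ be the infimum, over protocols, of the worst-case value of $\mathbb EF(\hat w)-\min F$.

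Without shifts the risk is at least $1/4$ for even $m$, even with no noise. To see this, take linear losses whose gradients repeat either pair from the introduction.

**Dithers:** A *dither* is a finite signed measure $\mu$ on $\mathbb R^d$. Its *cost* $K$ is its total variation norm. Its *response* and *bias* are

$$\psi_\mu(g)=\int n(g+u)\,d\mu(u),\qquad \delta=\sup_{|g|\le1}|\psi_\mu(g)-g|.$$

A dither is *unsigned* if $\mu\ge0$, and *exact* if $\delta=0$. Algorithm 1 below realizes the response while multiplying the privacy noise by $K$.

### 3.2 Existing Solutions

| Work | Per-example operation | Guarantee |
|---|---|---|
| Xiang et al. [1] | $n(g)$ | floor at most $8\nu$ |
| Bu et al. [5] | $g/(\lvert g\rvert+\gamma)$ | convergence under symmetric sampling noise |
| Yang et al. [6] | $g/(\lvert g\rvert+\gamma)$ | floor controlled by $\gamma$, under bounded sampling noise |
| Koloskova et al. [8] | clipping at $\gamma$ | floor $\Theta(\min\{\nu,\nu^2/\gamma\})$ |
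| This work | $n(g+u)$ | tight floor for (2), and minimax risk |

*Table 1: Comparison with previous work.*

1\) *Reducing the bias.* Song et al. [9] characterize the bias of clipping for generalized linear models. Other work reduces bias by averaging gradients over recent models [11, 12] or by error feedback [10]. The closest idea to ours is that of Chen, Wu and Hong [7], who add fresh Gaussian noise before clipping to trade bias for variance. Dithering is classical for quantizers [14] and has been used for sign-based training [15]. These results do not cover the dependent shift in (2), and they do not optimize over shifts. Menart and Nikolov [13] bound the running time of methods with private gradient oracles, whereas our lower bound holds for any number of rounds.

2\) *Potential theory.* Up to reflection, the mean of (3) is the spatial rank function of the gradient distribution. This function determines the distribution [16], through an inversion formula that is local in odd dimensions [17]. We need the stability of the mean under noisy observation of this function. The equilibrium measure of the distance kernel under quadratic confinement moves from a ball to a sphere at $d=3$ [18]. This is essentially the qualitative threshold in Theorem 2. To our knowledge, the quantitative bound there and Theorems 1, 3 and 4 are new.

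## 4 Our Approach

### 4.1 Method Overview

A rotation-invariant shift of scale $1/y$ has a response that is odd in $y$. Its derivative at $y=0$ is proportional to $g$. Removing the bias therefore amounts to differentiating a nearly polynomial function at zero from noisy values. At degree $N$ this amplifies the noise by a factor $N$. Degree $O(\log(1/\delta))$ always suffices, and spherical shifts in odd dimension give a polynomial of degree $d-2$.

**Algorithm 1: Learning with a dither $\mu$ of cost $K$.** Set $w_1=0$. For $t=1,\dots,T$:

1. Draw a public shift $u_t\sim|\mu|/K$. Let $\epsilon_t\in\{\pm1\}$ be the sign of $\mu$ at $u_t$.
2. Obtain the response $Y_t$ in (3), with $\tau_t^2=\alpha^2T/d$.
3. Let $w_{t+1}$ be the projection of $w_t-\eta K\epsilon_tY_t$ onto the unit ball.

Output the average of $w_1,\dots,w_T$.

### 4.2 Two Families of Shifts

Let $\pi_h$ be the probability measure with density proportional to $(h^2+|u|^2)^{-d-1/2}$, and let $\pi_0$ be the point mass at zero. The next identity is familiar from sharp Hardy–Littlewood–Sobolev inequalities [19].

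**Lemma 1.** For $h>0$, $\psi_{\pi_h}(g)=n_h(g):=g/\sqrt{|g|^2+h^2}$.

*Proof.* By scaling take $h=1$. Inverse stereographic projection $S:\mathbb R^d\to\mathbb S^d$ has Jacobian $(2/(1+|u|^2))^d$ and satisfies
$$|Sg-Su|=\frac{2|g-u|}{\sqrt{(1+|g|^2)(1+|u|^2)}}.$$
The mean distance from $Sg$ to a uniform point of the sphere does not depend on $g$. Hence $\int|g-u|\,d\pi_1(u)$ is a constant multiple of $\sqrt{1+|g|^2}$. Letting $|g|\to\infty$ shows that the constant is one. Now differentiate. ∎

**Lowering the dimension:** Given a dither on $\mathbb R^{d+1}$, replace each point $(u,h)$ by the translate of $\pi_{|h|}$ by $u$. By Lemma 1, the new response at $g$ consists of the first $d$ coordinates of the old response at $(g,0)$. Neither cost nor bias increases, and unsigned dithers remain unsigned.

**Lemma 2.** Let $d\ge3$ be odd, and let $\mathrm{Sph}_R$ be uniform on the sphere of radius $R$. For $|g|\le R$, its response is $n(g)Q_d(|g|/R)$. Here $Q_d$ is an odd polynomial of degree $d-2$, all its odd coefficients are nonzero, and $Q_d'(0)=(d-1)/d$.

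*Proof.* The function $U(g)=\int|g+u|\,d\mathrm{Sph}_1(u)$ is radial and real-analytic in the open unit ball. Its coefficient of $|g|^{2j}$ is a positive multiple of $\Delta^jU(0)$. Since $\Delta|x|^a=a(a+d-2)|x|^{a-2}$,
$$\Delta^jU(0)=\prod_{i=0}^{j-1}(1-2i)(d-1-2i).$$
This vanishes exactly when $j\ge(d+1)/2$. The coefficient of $|g|^2$ is $(d-1)/(2d)$. Take the gradient, extend to the boundary by continuity, and rescale. ∎

### 4.3 Combining Shifts with Signs

Let $T_N$ be the Chebyshev polynomial. The following is the classical extremal formula behind Bernstein's inequality at zero.

**Lemma 3.** Let $N$ be odd and $y_j=\cos(j\pi/N)$ for $0\le j\le(N-1)/2$. There are weights with $\sum_j|a_j|=N$ such that $\sum_ja_jp(y_j)=p'(0)$ for every odd polynomial $p$ of degree at most $N$.

*Proof.* Write $p(y)=yq(y^2)$, and compute $q(0)$ by Lagrange interpolation at the points $y_j^2$. Zero lies outside their convex hull, so the weights alternate in sign. The values $T_N(y_j)=(-1)^j$ also alternate. Hence $\sum_j|a_j|=|T_N'(0)|=N$. ∎

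**An exact dither:** For odd $d\ge3$ take $N=d-2$. By Lemmas 2 and 3,
$$\mu=\frac d{d-1}\sum_ja_j\,\mathrm{Sph}_{1/y_j}\quad\text{is exact and has cost }\frac{d(d-2)}{d-1}.\tag{4}$$

**A dimension-free dither:** The response of $2\sum_ja_j\pi_{2/y_j}$ is $g\sum_ja_jy_j(1+|g|^2y_j^2/4)^{-1/2}$. For $x\ge0$, the Taylor polynomial of $(1+x)^{-1/2}$ of degree $(N-1)/2$ has error at most $x^{(N+1)/2}$. By Lemma 3,
$$\mu=2\sum_ja_j\pi_{2/y_j}\quad\text{has cost at most }2N\text{ and bias at most }N2^{-N-1}.\tag{5}$$

## 5 Theoretical Guarantees

All proofs are in the Supplementary Material.

**The protocol as written:**

**Theorem 1 (Recycled Noise).** There are absolute constants $c,C$ with the following property. Suppose Assumption 1 holds, $d\ge3$, $s\ge1/c$, $\nu\le cr$ and $L\eta s\le cr$. Then (2) satisfies
$$\frac1T\sum_{t=1}^T\mathbb E\min\Big\{|G_t|,\frac{|G_t|^2}r\Big\}\le B:=C\Big(\frac{F(w_0)}{\eta T}+L\eta s^2+\frac{\nu^4}{r^3}\Big).$$
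Consequently $\frac1T\sum_t\mathbb E|G_t|\le B+\sqrt{rB}$, which is $O(\nu^2/r)$ as $T\to\infty$ and then $\eta\to0$. For a quadratic objective with suitable two-point sampling noise, the average is $\Omega(\nu^2/r)$ in the same limit.

Take $\eta=\sqrt{F(w_0)/(LT)}/s$, which is the rule $\eta\propto1/\sigma$ of [1]. Put $A=s\sqrt{LF(w_0)/T}$, and choose $\beta$ so that $r=c^{-1}\max\{\nu^{4/3}A^{-1/3},A\}$. The average gradient norm is then $O((\nu^2A)^{1/3}+A)$. Under the noise calibration of [1], $s/\sqrt T=O(\sqrt d/m)$ at a fixed privacy level, so the error tends to zero with the dataset size.

**The best random shifts:**

**Theorem 2 (Unsigned Dithers).** An exact unsigned dither exists if and only if $d\le3$. For $d\ge4$ and $K\ge1$, the least bias of an unsigned dither of cost at most $K$ lies between $1/(1000K^2)$ and $1/(2K^2)$.

**Theorem 3 (Exact Dithers).** Let $K_d$ be the infimum of the costs of exact dithers. Then $K_d$ is nondecreasing in $d$, and
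$$K_d=\frac{d(d-2)}{d-1}\qquad\text{for odd }d\ge3.$$

**The price of normalization:**

**Theorem 4 (Minimax Risk).** For all $d,m$ and $\rho\le1/8$ with $\alpha\le1$,
$$\mathcal R(d,m,\rho)=\Theta\big(\alpha\min\{d,\log(e/\alpha)\}\big),$$
with absolute constants. Algorithm 1 attains this risk in $\lceil\alpha^{-2}\rceil$ rounds.

**Corollary 1.** For $0<\delta\le1/2$, the least cost of a dither with bias at most $\delta$ is $\Theta(\min\{d,\log(1/\delta)\})$.

## 6 Conclusion

The recycled noise in [1] restores gradient lengths up to a scale $r$, so the momentum parameter plays the role of a clipping threshold. Better shifts, combined with signs, bring normalization within a factor $\min\{d,\log(e/\alpha)\}$ of clipping, and this factor is necessary.

The lower bound concerns the full-batch responses (3). It does not cover subsampled responses or linear preconditioning before normalization. Theorem 1 treats one honest worker, as does the theorem it refines, and its constants are not optimized for the experimental settings of [1]. For even $d$, we determine $K_d$ only up to an additive constant.

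## A Supplementary Material

### A.1 Elementary Estimates

Write $J(x)=Dn(x)=(I-n(x)n(x)^\top)/|x|$.

**Lemma 4.** Let $x,x'\ne0$ and $X=\max\{|x|^{-1},|x'|^{-1}\}$. For all vectors $y,e$:

- (a) $|n(x+y)-n(x)|\le2|y|/|x|$.
- (b) $\|J(x')-J(x)\|\le C\min\{|x'-x|X^2,X\}$.
- (c) $|n(x+y+e)-n(x)-J(x)y|\le C(|e|/|x|+|y|^2/|x|^2)$.

*Proof.* For (a), compare both vectors with $(x+y)/|x|$. Part (b) follows from (a) and the formula for $J$. For (c) with $|y|\le|x|/2$, apply (a) at $x+y$ and then Taylor's theorem. If $|y|>|x|/2$, the left side is at most $2+|y|/|x|\le10|y|^2/|x|^2$. ∎

We also use Anderson's inequality [20]: translating a centered Gaussian cannot increase the probability of a centered ball. Translation therefore cannot increase negative moments of the norm. In particular, for $\zeta\sim\mathcal N(0,I/d)$ and $d\ge3$,
$$\sup_a\mathbb E|\zeta+a|^{-2}= d/(d-2)\le3.\tag{6}$$

### A.2 Proof of Theorem 1

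We prove a slightly stronger statement, which also gives the lower bound. Suppose each gradient may be replaced by an arbitrary vector with conditional probability at most $p\le c$. We show that the bound holds with $rp^2$ added inside the parentheses. Take $c\le1/10$. Until $c$ is fixed in Step 5, the constants $C,c_0$ do not depend on it.

**Step 1: Decomposition.** Write $u_t=v_t+s\zeta_t$, where $|v_t|\le1$ and $\zeta_t\sim\mathcal N(0,I/d)$. Put $\xi_{t,j}=g_{t,j}-G_t$ and $D=L\eta s$. For $t\ge2$, the $j$-th summand of (2) is $n(g_{t,j}/r+v_{t-1}/s+\zeta_{t-1})$.

Let $\mathbb E_t$ denote expectation given everything generated before $\zeta_{t-1}$. This fixes $v_{t-1}$ and $G_{t-1}$, and $\mathbb E_t|G_t-G_{t-1}|^2\le4D^2$.

We separate the chain driven by privacy noise alone from the linear response to sampling noise. Set $\bar v_1=\ell_1=0$, and for $t\ge2$ define
$$x_t=\zeta_{t-1}+\frac{\bar v_{t-1}}s,\quad \bar v_t=n(x_t),\quad y_{t,j}=\frac{\xi_{t,j}}r+\frac{\ell_{t-1}}s,\quad \ell_t=\frac1b\sum_jJ(x_t)y_{t,j}.$$
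Put $e_t=v_t-\bar v_t-\ell_t$, $a_t=G_{t-1}/r$ and $\gamma_t=\min\{|G_t|/r,1\}$. An unreplaced summand equals $n(x_t+a_t+y_{t,j}+e_t')$, where $e_t'=e_{t-1}/s+(G_t-G_{t-1})/r$. Finally write
$$e_t=S_t+R_t,\qquad S_t=n(x_t+a_t)-n(x_t).$$

**Step 2: The signal.** Let $\hat a=n(a_t)$, and let $x^\perp$ be the component of $x_t$ orthogonal to $\hat a$. The function $\theta\mapsto\langle\hat a,n(x_t+\theta\hat a)\rangle$ has derivative $|x^\perp|^2/|x_t+\theta\hat a|^3\ge0$. With conditional probability bounded below by an absolute constant, $|x^\perp|\ge1/4$ and $|x_t|\le3$. Integrating over $0\le\theta\le\gamma_{t-1}$ gives the first bound below. The second follows from Lemma 4(a) and (6).
$$\mathbb E_t\langle G_{t-1},S_t\rangle\ge c_0|G_{t-1}|\gamma_{t-1},\qquad \mathbb E_t|S_t|\le C\gamma_{t-1}.\tag{7}$$

**Step 3: The centered terms.** By rotational symmetry, $\mathbb E_t\bar v_t=\vartheta\bar v_{t-1}$ for a deterministic $\vartheta$. Lemma 4(a) gives $|\vartheta|\le2\sqrt3/s\le1/2$. Thus $h_t=|\mathbb E\langle G_{t-1},\bar v_t\rangle|$ satisfies $h_2=0$ and $h_t\le(h_{t-1}+2D)/2$. Hence $h_t\le2D$.

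Let $\bar\xi_k$ be the batch average of the $\xi_{k,j}$. Then
$$\ell_t=\frac1r\sum_{k=2}^ts^{k-t}W_{t,k},\qquad W_{t,k}=J(x_t)\cdots J(x_k)\bar\xi_k.$$
The matrices depend only on the privacy noise, so $\mathbb E\langle G_k,W_{t,k}\rangle=0$. Successive conditioning and (6) give $\|W_{t,k}\|_{L^2}\le3^{(t-k+1)/2}\nu$. Also $\|G_{t-1}-G_k\|_{L^2}\le2D(t-k+1)$. Summing over $k$ by Cauchy–Schwarz, we obtain
$$|\mathbb E\langle G_{t-1},\bar v_t+\ell_t\rangle|\le CD,\qquad\mathbb E|\ell_t|^2\le C.\tag{8}$$

**Step 4: The remainder.** Let $X=\max\{|x_t|^{-1},|x_t+a_t|^{-1}\}$, so that $\mathbb E_tX^2\le6$. Apply Lemma 4(c) at $x_t+a_t$, and then Lemma 4(b). The contribution of an unreplaced sample to $R_t$, before averaging, is at most
$$C\big(X|e_t'|+X^2|y_{t,j}|^2+\gamma_{t-1}(X+X^2)|y_{t,j}|\big).$$
Replacements add at most $2p$ in expectation.

Put $Z_t=|e_t|+|\ell_t|^2$ and $\kappa=\nu^2/r^2+D/r+p\le3c$. The variance bound on $\xi_{t,j}$ holds conditionally on $\zeta_{t-1}$. Using this and $\gamma|\ell|\le\gamma+|\ell|^2$, we get
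$$\mathbb E_t|R_t|\le C(c\gamma_{t-1}+cZ_{t-1}+\kappa),\qquad \mathbb E_tZ_t\le C(\gamma_{t-1}+cZ_{t-1}+\kappa).\tag{9}$$

We also have $|G_t-G_{t-1}|\le D(1+|x_t|)$, $Z_t\le3+2|\ell_t|^2$ and $|\ell_t|\le|\frac1b\sum_jy_{t,j}|/|x_t|$. With (6) and (8), these give $\mathbb E[|G_t-G_{t-1}|Z_t]\le CD$.

Let $\Phi=\sum_{t\le T}\mathbb E[|G_t|\gamma_t]$ and $E=|G_1|+TD+\kappa\sum_{t\le T}\mathbb E|G_t|$. Multiply the second bound in (9) by $|G_{t-1}|$ and sum, using $Z_1\le1$. For small $c$,
$$\sum_{t\le T}\mathbb E[|G_t|Z_t]\le C(\Phi+E).$$
Combining this with (7), (8) and the first bound in (9) yields
$$\sum_{t=1}^{T+1}\mathbb E\langle G_t,v_t\rangle\ge(c_0-Cc)\Phi-CE.\tag{10}$$

**Step 5: Descent.** By smoothness and $\mathbb E|u_t|^2\le2s^2$, the left side of (10) is at most $F(w_0)/\eta+(T+1)L\eta s^2$. Since $F\ge0$, we have $|G_1|\le\sqrt{2LF(w_0)}\le F(w_0)/\eta+L\eta$. Treating $|G_t|\le r$ and $|G_t|>r$ separately gives
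$$\kappa|G_t|\le3c|G_t|\gamma_t+\kappa^2r/c,\qquad \kappa^2r\le3(\nu^4/r^3+cD+rp^2).$$
Now fix $c$ small enough to absorb all multiples of $c\Phi$ in (10). This proves the bound on $\Phi/T$. The bound on $\mathbb E|G_t|$ follows from $|G_t|\le|G_t|\gamma_t+\sqrt{r|G_t|\gamma_t}$ and Jensen's inequality.

**Step 6: Tightness.** With zero variance and replacement probability $p$, the floor just proved is at most $C_1rp$ for an absolute $C_1\ge1$. Set $H=2C_1r$, $p=\nu^2/(2H^2)$ and $a=pH/(1-p)$. Let $F(w)=L|w|^2/2$, and fix a unit vector $e$. Let the sampling noise equal $He$ with probability $p$ and $-ae$ otherwise. It is centered and has variance at most $\nu^2$.

The same run is a zero-variance run on $\tilde F(w)=L|w-ae/L|^2/2$ with replacement probability $p$. In the limit, the average of $\mathbb E|\nabla\tilde F|$ is at most $C_1rp$. The average of $\mathbb E|\nabla F|$ is therefore at least $a-C_1rp\ge\nu^2/(8C_1r)$. ∎

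### A.3 Proof of Theorem 2

For $d=3$, the dither (4) is $\frac32\mathrm{Sph}_1$, which is unsigned. Lowering the dimension handles $d=1,2$. In every dimension, $K\pi_K$ has response $g/\sqrt{1+|g|^2/K^2}$, so its bias is at most $1/(2K^2)$.

For the lower bound, lower the dimension to $d=4$. Averaging $\mu$ over orthogonal maps increases neither cost nor bias, so assume $\psi_\mu(g)=f(|g|)n(g)$. Inequality (11) below involves only $f(1/2)$ and $f(1)$. We may therefore prove it for $\mu*\pi_h$, whose response is smooth, and let $h\to0$.

Let $V=|\cdot|^{-1}*\mu=\frac13\operatorname{div}\psi_\mu$. By the divergence theorem, the average of $V$ over the ball of radius $t$ is $\bar V(t)=4f(t)/(3t)$. In $\mathbb R^4$ we have $\Delta|x|^{-1}=-|x|^{-3}$, so Hölder's inequality gives $-\Delta V\ge V^3/K^2$. Thus $V$ is radially decreasing.

Integrate $-\Delta V$ over the ball of radius $t\in[1/2,1]$, keep only the ball of radius $1/2$, and apply Jensen's inequality. This gives $-V'(t)\ge\bar V(1/2)^3/(64K^2)$. A uniform point $x$ of the unit ball has $\mathbb E|x|=4/5$, so
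$$\bar V(1/2)-\bar V(1)=\mathbb E[V(x/2)-V(x)]\ge\frac3{10}\cdot\frac{\bar V(1/2)^3}{64K^2}.\tag{11}$$
The left side is at most $4\delta$. If $\delta\le1/8$, then $\bar V(1/2)\ge1$, and so $\delta\ge1/(1000K^2)$. If $\delta>1/8$, the bound is immediate. ∎

### A.4 Proof of Theorem 3

Monotonicity follows by lowering the dimension, and (4) gives the upper bound.

Let $d\ge3$ be odd and let $\mu$ be exact. As before, assume it is orthogonally invariant. We have $\operatorname{div}n=(d-1)|x|^{-1}$, and $\Delta^{(d-3)/2}|x|^{-1}$ is a nonzero multiple of the Newtonian kernel $|x|^{2-d}$. Hence $\Delta^{(d-1)/2}\operatorname{div}\psi_\mu$ is a nonzero multiple of $\mu$ as a distribution (compare [17]). Since $\psi_\mu$ is linear in the open unit ball, $\mu$ vanishes there.

Thus $\mu=\int\mathrm{Sph}_{1/y}\,d\lambda(y)$ for a signed measure $\lambda$ on $(0,1]$ of the same total variation. Exactness says that $\int Q_d(ty)\,d\lambda(y)=t$ for $t\in[0,1]$. By Lemma 2,
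$$\int y\,d\lambda=\frac d{d-1},\qquad\int y^k\,d\lambda=0\quad\text{for odd }3\le k\le d-2.$$
The cost is therefore at least $|\int T_{d-2}\,d\lambda|=d(d-2)/(d-1)$. ∎

### A.5 Proof of Theorem 4 and Corollary 1

**Upper bound.** The vector $K\epsilon_tY_t$ has conditional mean within $\delta$ of $\nabla F(w_t)$, and second moment at most $K^2(1+\alpha^2T)$. Telescoping the squared distance to a minimizer gives
$$\mathbb EF(\hat w)-\min F\le\frac1{2\eta T}+\frac{\eta K^2(1+\alpha^2T)}2+2\delta.$$
With $T=\lceil\alpha^{-2}\rceil$ and the best $\eta$, the risk is at most
$$\sqrt2K\alpha+2\delta.\tag{12}$$
Theorem 3 supplies $K\le d+1$ with $\delta=0$. Construction (5) supplies $K=O(\log(e/\alpha))$ with $\delta\le\alpha$.

For the lower bound, we move some gradients by $+\theta v$ and others by $-\theta v$. The next lemma chooses the two groups so that the responses change $N$ times less than the mean does.

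**Lemma 5.** For odd $N$, there is a polynomial $\omega$ on $[0,1]$ with $\int\omega=1$ and $M:=\int|\omega|\le8\cdot3^N/N$ such that
$$\Psi(u)=\int_0^1\omega(t)\,n_{\sqrt{1+t}}(u)\,dt$$
is $(18/N)$-Lipschitz in every dimension.

*Proof.* Put $a=\sqrt{|u|^2+1}$ and $y=\sqrt{a^2+1}-a\in(0,1)$. Then $4y^2(a^2+t)=1-2(1-2t)y^2+y^4$. The generating function of the Legendre polynomials $P_k$ gives
$$(a^2+t)^{-1/2}=2\sum_kP_k(1-2t)y^{2k+1}.$$
Define
$$p(y)=\frac{8T_N(y/2)^2}{N^2y}=\sum_{k<N}b_ky^{2k+1},\qquad\omega(t)=\frac12\sum_{k<N}(2k+1)b_kP_k(1-2t).$$
Orthogonality gives $\int\omega=b_0/2=1$ and $\Psi(u)=p(y)u$. The nonzero coefficients of $T_N$ alternate in sign, and $|P_k|\le1$. Hence
$$M\le N\sum_k|b_k|\le\frac8N|T_N(\mathrm i/2)|^2\le\frac8N\Big(\frac{1+\sqrt5}2\Big)^{2N}\le\frac{8\cdot3^N}N.$$
Since $|T_N(y/2)|\le\min\{1,Ny/2\}$ and $|T_N'(y/2)|\le2N/\sqrt3$, we have $|p|\le4/N$ and $|yp'|\le14/N$. Finally $|u|\cdot|dy/d|u||\le y$, so $\|D\Psi\|\le|p|+|yp'|\le18/N$. ∎

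**Step 1: A testing bound.** We use linear losses $f_i(w)=\langle g_i,w\rangle$. Consider a possibly random family of datasets $\mathcal D_v$, indexed by $v=0$ and by unit vectors $v$. Let $V_v(u)$ be the noiseless response of $\mathcal D_v$. Suppose that for every unit $v$,
$$\mathbb E\sup_u|V_v(u)-V_0(u)|^2\le\alpha^2/4.\tag{13}$$
Draw $v$ uniformly from the sphere, independently of the family. Compare the experiment that runs the protocol on $\mathcal D_v$ with the one that runs it on $\mathcal D_0$. By the chain rule and (1), their relative entropy is at most $d/8$.

In the second experiment $\hat w$ is independent of $v$, so $\mathbb Ee^{-\lambda\langle v,\hat w\rangle}\le e^{\lambda^2/(2d)}$. The Donsker–Varadhan inequality with $\lambda=d/2$ then shows that, in the first experiment,
$$\mathbb E[1+\langle v,\hat w\rangle]\ge1/2.\tag{14}$$
If the mean gradient is $av$ for a real $a$, the excess risk is at least $a(1+\langle v,\hat w\rangle)$.

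**Step 2: The bound $\alpha/16$.** Since $m\alpha\ge4$, the integer $j=\lfloor m\alpha/4\rfloor$ is at least $m\alpha/8$. Let $\mathcal D_v$ contain $j$ copies of $v$ and otherwise zeros. Then (13) holds, so the risk is at least $\alpha/16$. It remains to treat $d\ge1000$ and $\alpha\le\alpha_0$, for a small absolute constant $\alpha_0$.

**Step 3: The hard datasets.** Let $N$ be the largest odd integer with $N\le d$ and $8\cdot3^N\le\alpha^{-0.1}$. Then $N\ge c\min\{d,\log(e/\alpha)\}$. Take $\omega$ and $M$ from Lemma 5, and set
$$k=\lfloor m/2\rfloor,\qquad\theta=\frac{MN\alpha}{120}\le\alpha^{0.9},\qquad\kappa=\alpha^{0.35},\qquad R=\alpha^{0.1}.$$
Note that $1/k\le3/m\le\alpha/\sqrt d$.

Generate $k$ independent pairs $(\epsilon_i,x_i)$ as follows. Draw $t$ with density $|\omega|/M$ and set $\epsilon=\operatorname{sign}\omega(t)$. Then draw $x$ from $\pi_{\sqrt{1+t}}$ conditioned on $|x|\le102$. The dataset $\mathcal D_v$ consists of the $2k$ gradients
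$$(\pm x_i+\epsilon_i\theta v)/103,$$
and one zero gradient if $m$ is odd. The factor $103$ only reparametrizes the shift, and $(\epsilon,-x)$ has the same law as $(\epsilon,x)$. To prove (13), it therefore suffices to show that
$$\Gamma=\sup_u\Big|\frac1k\sum_i\big(n(x_i+u+\epsilon_i\theta v)-n(x_i+u)\big)\Big|$$
has $\|\Gamma\|_{L^2}\le\alpha/2$.

The measure $\pi_h$ is the law of $hZ/\sqrt W$, for independent $Z\sim\mathcal N(0,I_d)$ and $W\sim\chi^2_{d+1}$. Markov's inequality applied to $\exp((|Z|^2-\lambda^2W)/4)$ gives $\pi_h(|x|>\lambda h)\le(2/\lambda)^d$. For $1\le h\le\sqrt2$, the conditioning thus removes probability at most $36^{-d}$. For such $h$, Anderson's inequality and the chi-square moments give
$$\sup_u\mathbb E_{\pi_h}|x+u|^{-2}\le4,\qquad\sup_u\mathbb E_{\pi_h}|x+u|^{-22}\le C.\tag{15}$$

**Step 4: Linearization.** Let $J_\kappa=Dn_\kappa$. The matrix $J_\kappa(y)$ is the upper-left block of $J$ at $(y,\kappa)\in\mathbb R^{d+1}$. Hence $\|J_\kappa(y)\|\le\min\{|y|^{-1},\kappa^{-1}\}$, and Lemma 4(b) gives $\|J_\kappa(y)-J(y)\|\le C\kappa/|y|^2$.

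Replace the $i$-th summand of $\Gamma$ by $\theta\epsilon_iJ_\kappa(x_i+u)v$. If $|x_i+u|>R$, the error is at most $C(\theta^2+\theta\kappa)/R^2\le C\alpha^{1.05}$. Otherwise it is at most $3$.

Let $Y$ be the largest number of points $x_i$ in a ball of radius $R$. Then $(Y-1)^2$ is at most the number of ordered pairs of distinct indices with $|x_i-x_j|\le2R$. By (15), that number has expectation at most $Ck^2R^{22}$. So $\|Y/k\|_{L^2}\le1/k+C\alpha^{1.1}$. The supremum over $u$ of the total linearization error therefore has $L^2$ norm at most $3/k+C\alpha^{1.05}$.

**Step 5: The mean of the linear term.** Without the conditioning, Lemma 1 gives $\mathbb E[\epsilon\,n_\kappa(x+u)]=(\Psi*\pi_\kappa)(u)/M$. Its derivative has norm at most $18/(MN)$. By Cauchy–Schwarz and (15), conditioning changes $\mathbb E[\epsilon J_\kappa(x+u)]$ by at most $2\sqrt2\cdot6^{-d}$. Since $N\le d$ and $MN\le8\cdot3^N$, this is at most $12/(MN)$. Thus
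$$\sup_u\theta\,\|\mathbb E[\epsilon J_\kappa(x+u)]\|\le\frac{30\theta}{MN}=\frac\alpha4.$$

**Step 6: Its fluctuation.** Start from $\sqrt a=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-qa})q^{-3/2}dq$, and write $e^{-q|y|^2}$ as a Gaussian characteristic function. This gives a positive measure $\Lambda$ with
$$\sqrt{|y|^2+\kappa^2}-\kappa=\int(1-\cos\langle z,y\rangle)\,d\Lambda(z).$$
Differentiating twice yields $J_\kappa(y)=\int zz^\top\cos\langle z,y\rangle\,d\Lambda(z)$ and $\int zz^\top d\Lambda=I/\kappa$.

Let $H(z)$ be $\frac1k\sum_j\epsilon_je^{\mathrm i\langle z,x_j\rangle}$ minus its mean, so that $\mathbb E|H(z)|^2\le1/k$. Testing against a unit vector and applying Cauchy–Schwarz gives
$$\sup_u\Big|\frac1k\sum_j\epsilon_jJ_\kappa(x_j+u)v-\mathbb E[\epsilon J_\kappa(x+u)]v\Big|^2\le\frac1\kappa\int\langle v,z\rangle^2|H(z)|^2d\Lambda(z).$$
The right side has expectation at most $1/(\kappa^2k)$. The fluctuation therefore contributes at most $\theta/(\kappa\sqrt k)\le\alpha^{1.05}$ to $\|\Gamma\|_{L^2}$.

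**Step 7: Conclusion.** For small $\alpha_0$, Steps 4–6 give
$$\|\Gamma\|_{L^2}\le\frac\alpha4+\frac{3\alpha}{\sqrt d}+C\alpha^{1.05}\le\frac\alpha2,$$
so (14) applies. The mean gradient of $\mathcal D_v$ is $\frac{2k\theta}{103m}\bar\epsilon\,v$, where $\bar\epsilon=\frac1k\sum_i\epsilon_i$ has mean $1/M$ and variance at most $1/k$. Since $M\le\alpha^{-0.1}$ and $1/k\le\alpha$,
$$\mathbb E[\bar\epsilon(1+\langle v,\hat w\rangle)]\ge\frac1{2M}-\frac2{\sqrt k}\ge\frac1{4M}.$$
The average excess risk is at least $c\theta/M=cN\alpha/120$. Some fixed dataset has at least this risk, which proves Theorem 4. ∎

**Proof of Corollary 1.** The upper bound follows from Theorem 3 and (5). For the lower bound, choose $m$ and $\rho\le1/8$ so that $\alpha=\delta$. Comparing (12) with Theorem 4 gives $\sqrt2K+2\ge c\min\{d,\log(e/\delta)\}$. Also $K\ge1-\delta\ge1/2$, because $|\psi_\mu|\le K$. These two bounds give the claim. ∎
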